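# Minimizing the worst-case control energy of a symmetric system with two actuators is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system whose matrix is positive definite with distinct eigenvalues, Chen and Belabbas found in closed form the single actuator that minimizes the worst-case control energy. They left open the case of several actuators. We prove that, for the same class of systems, the problem is NP-hard for every fixed number $m\ge 2$ of actuators. The eigenvalues are given in binary, and the hardness concerns exact or exponentially accurate solutions. For two actuators, the construction also gives exponentially many non-global local optima, whereas one actuator has none. Coarse approximation remains possible: for two actuators and $n$ distinct eigenvalues, a semidefinite program determines the optimal energy within a factor $n$. Finally, a six-dimensional example shows that dividing the modes between two single-actuator designs can be worse than the optimum by an unbounded factor.

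## 1. Introduction

We study the control system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,$$
where $A$ is symmetric and positive definite. The $m$ columns of $B$ are the actuators. If the system is controllable, the least energy $\int_0^\infty\|u\|^2dt$ that brings a state $x_0$ to the origin is $x_0^\top W(B)^{-1}x_0$, where
$$W(B):=\int_0^\infty e^{-At}BB^\top e^{-At}\,dt .$$
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix.

**Problem formulation.** The actuators share a fixed total gain $\|B\|=1$, and the initial state is the worst unit vector. In scale-invariant form, the energy of a design and its optimal value are
$$E(B):=\|B\|^2\,\lambda_{\max}W(B)^{-1},\qquad \phi_m(A):=\min_{B\in\mathbb R^{n\times m}}E(B),\tag{1}$$
with $E(B)=\infty$ if $W(B)$ is singular. Equivalently, one maximizes $\xi(B):=\lambda_{\min}W(B)$ over the unit sphere. A third form is
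$$\phi_m(A)=\min\{\|B\|^2 \mid W(B)\succeq I\}.\tag{2}$$

Chen and Belabbas (2016) solved the case $m=1$. If $A$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$, their theorem gives
$$\phi_1(A)=\sum_{i,j}(-1)^{i+j}(\Psi^{-1})_{ij},\qquad \Psi:=\Big[\frac1{\lambda_i+\lambda_j}\Big]_{ij}.\tag{3}$$
They also listed all optimal actuators, showed that every local maximum of $\xi$ is global, and proposed several actuators as a subject for further work. The opposite extreme is elementary: $\phi_n(A)=2\operatorname{tr}A$, attained at $B=(2A)^{1/2}$.

The closest later work is that of Trélat and Zuazua (2026), who treat every number of inputs on a finite horizon. They show that, for symmetric $A$, the convex relaxation in the variable $BB^\top$ (see also Baggio et al., 2019) is never exact when $m<n$. They find the small-time order of the optimum for each $m$ and identify its leading constant for $m=1$. Geshkovski and Zuazua (2021) optimize an upper bound on the single-input cost. Bounds on Gramian eigenvalues that hold for all $B$ appear in Olshevsky (2015) and Beckermann and Townsend (2017).

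NP-hardness is known for the selection of a few actuated coordinates, even for symmetric $A$ (Olshevsky, 2014), and for its variant with an energy constraint (Tzoumas et al., 2014). There the combinatorial instance is stored in the eigenvectors of $A$. This is not possible in problem (1), which is invariant under orthogonal changes of coordinates and has only the $n$ eigenvalues as data. To our knowledge, its complexity was not known for any fixed $m\ge2$.

**Outline of contribution.** We show that the efficient exact solution stops at one actuator. For every fixed $m\ge2$, computing $\phi_m(A)$ is NP-hard for diagonal $A$ with distinct positive eigenvalues (Theorem 1). Unless $\mathrm P=\mathrm{NP}$, no analogue of (3) can therefore be evaluated in time polynomial in the input length and the number of digits requested. The reduction is from PARTITION and has an exponentially small relative gap, so it does not rule out approximation algorithms.

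Three further statements concern $m=2$ and need no complexity assumption. The function $\xi$ can have exponentially many non-global local maxima (Theorem 2). For distinct eigenvalues, a sum-of-squares program gives $\phi_2(A)$ within a factor $n$. Using the single-actuator solution on two groups of modes gives no guarantee that depends only on $n$, however the groups are chosen (Theorem 3).

The proofs use the classical all-pass function of a controllable pair (see Glover, 1984). When the eigenvalues are clustered, the energy is governed by the residues of this function. Placing a double eigenvalue close to a simple one lets us give each residue a weight of our choice. This turns the design problem into an extremal problem for polynomials, in which we encode PARTITION.

Section 2 states and proves the theorems, and Section 3 summarizes them. The Appendix contains the step from two actuators to more.

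## 2. The minimax problem for symmetric systems with several actuators

We take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i>0$. Repeated eigenvalues are allowed in intermediate steps. If $b_i^\top$ is the $i$-th row of $B$, then
$$W(B)=\Big[\frac{b_i^\top b_j}{\lambda_i+\lambda_j}\Big]_{ij},\qquad AW(B)+W(B)A=BB^\top.\tag{4}$$
The energy is unchanged under $B\mapsto\sigma B\Theta$, where $\sigma$ is diagonal with entries $\pm1$ and $\Theta$ is orthogonal. We call designs related in this way *equivalent*.

**Definition 1 (Split design).** A matrix $B\in\mathbb R^{n\times2}$ is **split** if each row has at most one nonzero entry.

A split design divides $A$ into diagonal blocks $A_1$ and $A_2$, and its Gramian is block diagonal. By (2), the least energy for a given division is $\phi_1(A_1)+\phi_1(A_2)$.

Our main result is the following.

**Theorem 1.** *Fix $m\ge2$. Given a rational number $\gamma$ and a diagonal matrix $A$ with distinct rational eigenvalues in $[1/4,1]$, all written in binary, it is NP-hard to decide whether $\phi_m(A)\le\gamma$.*

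*Moreover, unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $k$ and the length of $A$ returns $\phi_m(A)$ within a factor $1+2^{-k}$, or returns a rational $B$ with $E(B)\le(1+2^{-k})\phi_m(A)$.*

**Theorem 2.** *For every $N\ge2$ there is a diagonal matrix of size $n=12N+15$, with distinct positive eigenvalues, for which $\xi$ has at least $2^N-2$ pairwise inequivalent, non-global local maxima on the unit sphere of $\mathbb R^{n\times2}$.*

For distinct eigenvalues, let $\chi(s):=\prod_i(s-\lambda_i)$ and $\pi(y):=\prod_i(\lambda_i^2-y)$. Define
$$\rho(A):=\min\sum_{i=1}^n\frac{2S_0(\lambda_i^2)}{\lambda_i\,\chi'(\lambda_i)^2}\quad\text{subject to}\quad S_0(y)-yS_1(y)=\pi(y),\tag{5}$$
where $S_0$ and $S_1$ range over the polynomials that are nonnegative on $\mathbb R$.

**Theorem 3.** *The following hold for two actuators.*

1. *If $A$ has distinct positive eigenvalues, then $\rho(A)\le\phi_2(A)\le n\rho(A)$. Problem (5) is a semidefinite program. For rational diagonal $A$, its value can be computed to $k$ digits in time polynomial in $k$ and the length of $A$.*
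2. *Let $A=I+\operatorname{diag}(0,\epsilon^2,2\epsilon^2,\epsilon,2\epsilon,3\epsilon)$. As $\epsilon\to0^+$, we have $\phi_2(A)=O(\epsilon^{-5})$, while every split design has energy $\Omega(\epsilon^{-6})$.*

Subsection 2.1 relates energy to residues. Subsection 2.2 encodes PARTITION in a problem about polynomials, and Subsection 2.3 realizes that problem by a spectrum. The theorems are proved in Subsections 2.4 and 2.5.

### 2.1 Energy and residues

The first lemma is standard. We include its short proof.

**Lemma 1.** *Suppose that $W=W(B)$ is nonsingular. Let $C:=W^{-1}B$ and $F(s):=I+C^\top(sI-A)^{-1}B$. Then*
$$W^{-1}=W(C),\qquad F(s)F(-s)^\top=I,\qquad \det F(s)=\prod_{i=1}^n\frac{s+\lambda_i}{s-\lambda_i}.$$

*Proof.* Multiplying the Lyapunov equation in (4) by $W^{-1}$ on both sides gives $W^{-1}A+AW^{-1}=CC^\top$. This is the first identity. Next, $BB^\top=W(sI+A)-(sI-A)W$, so
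$$C^\top(sI-A)^{-1}BB^\top(sI+A)^{-1}C=C^\top(sI-A)^{-1}B-B^\top(sI+A)^{-1}C .$$
Expanding $F(s)F(-s)^\top$ now gives the second identity. Finally, $\det F(s)=\det(sI-A+BC^\top)/\det(sI-A)$ and $BC^\top=A+WAW^{-1}$. ∎

Let $c_i^\top$ be the rows of $C$. The poles of $F$ are simple, and the residue at $\lambda$ is $R_\lambda=\sum_{i:\lambda_i=\lambda}c_ib_i^\top$.

For one actuator and distinct eigenvalues, $F=\det F$ has the residues
$$r_i=2\lambda_i\prod_{k\ne i}\frac{\lambda_i+\lambda_k}{\lambda_i-\lambda_k},\tag{6}$$
whose signs alternate along the ordered spectrum. Applied to the all-ones vector, Lemma 1 gives $\Psi^{-1}=[r_ir_j/(\lambda_i+\lambda_j)]_{ij}$. Thus (3) yields
$$\max_i\frac{r_i^2}{2\lambda_i}\ \le\ \phi_1(A)=\sum_{i,j}\frac{|r_i||r_j|}{\lambda_i+\lambda_j}\ \le\ \frac{\big(\sum_i|r_i|\big)^2}{2\lambda_{\min}A}.\tag{7}$$

For two actuators the residues depend on the design, and they bound its energy from below.

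**Lemma 2.** *If $m=2$ and $W(B)$ is nonsingular, then*
$$E(B)\ge\frac{\big(\sum_\lambda\|R_\lambda\|\big)^2}{4\lambda_{\max}A},$$
*where the sum runs over the distinct eigenvalues.*

*Proof.* We have $\sum_\lambda\|R_\lambda\|\le\sum_i\|b_i\|\|c_i\|\le\|B\|\|C\|$. The matrix $CC^\top=W^{-1}A+AW^{-1}$ has rank at most two. Hence
$$\|C\|^2\le2\lambda_{\max}(CC^\top)\le4\,\lambda_{\max}A\cdot\lambda_{\max}W^{-1}.\qquad∎$$

### 2.2 An extremal problem for polynomials

An instance of PARTITION is a vector $w$ of $N$ positive integers, of total binary length $L$. The question is whether $w^\top\zeta=0$ for some $\zeta\in\{\pm1\}^N$. This problem is NP-complete (Karp, 1972).

We will choose a bounded number of positive parameters, one after another, and track their sizes as follows.

- The symbol $O^*(t)$ denotes a scalar or matrix of norm at most $2^{\operatorname{poly}(L)}t$. The polynomial does not depend on the instance, on the current parameter, or on the polynomial $g$ or design $B$ under consideration.
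- A parameter is *small* if it is at most $2^{-\operatorname{poly}(L)}$ for a suitable polynomial. After its analysis, it is frozen at a power of two of this form. From then on, its inverse is $O^*(1)$.

A product or quotient of polynomially many nonzero rationals of polynomial length is $O^*(1)$. So are the coefficients of the Lagrange interpolation basis at polynomially many distinct rational nodes of polynomial length.

The first parameter is $\theta$. Set
$$M:=\theta^{-3},\qquad \delta_k:=\theta^2kw_k,\qquad \tau:=4M+3N .$$
Let $g$ be a polynomial of degree at most $N$ with coefficients in a real Euclidean space. Define $h$, $h_\infty$ and $y_1,\dots,y_N$ by
$$h(z):=\frac{g(z)}{\prod_{k=1}^N(z-k)}=h_\infty+\sum_{k=1}^N\frac{\delta_k\,y_k}{k-z}.\tag{8}$$
We consider the functionals
$$J_+(g):=M\|h(M)\|+M\|h(1/M)\|+\sum_{k=1}^N\big(\|h(k+\delta_k)\|+\|h(k-\delta_k)\|\big)+\theta^2\sum_{j=1}^{N+1}\|h(-j)\|,$$
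$$J_-(g):=\frac{M}{\|h(-M)\|}+\frac{M}{\|h(-1/M)\|}+\sum_{k=1}^N\frac1{\|y_k\|},$$
with $1/0=\infty$, and we put
$$J:=J_++J_-,\qquad \bar J:=\big(2J_+^2+2J_-^2\big)^{1/2}.$$

The three terms with index $k$ force $g$ to nearly vanish at one of the points $k\pm\delta_k$. The four terms of weight $M$ test whether these choices solve the instance. The last sum in $J_+$ serves only to supply the number of nodes needed in Subsection 2.3.

For $\zeta\in\{\pm1\}^N$, let $g_\zeta(z):=\prod_k(z-k-\zeta_k\delta_k)$.

**Proposition 1.** *For small $\theta$, the following hold.*

1. *For every $\zeta$, $\bar J(g_\zeta)\le\tau+1/50$. If $w^\top\zeta=0$, then $\bar J(g_\zeta)\le\tau+\theta/20$.*
2. *If $J(g)\le\tau+1/10$, there is a $\zeta\in\{\pm1\}^N$ such that*
$$\|h(k+\zeta_k\delta_k)\|\le\tfrac12\quad\text{and}\quad\|h(k-\zeta_k\delta_k)\|\ge\tfrac32\qquad\text{for all }k.\tag{9}$$
*If in addition $J(g)\le\tau+\theta/4$, then this $\zeta$ satisfies $w^\top\zeta=0$.*

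The binary choice comes from an elementary inequality.

**Lemma 3.** *Let $e$ be a unit vector and $y\neq0$. Then*
$$\|e-y\|+\|e+y\|+\frac1{\|y\|}\ge3+\frac12\min\{\|y-e\|,\|y+e\|\}.$$

*Proof.* Write the two distances as $a+c$ and $a-c$ with $c\ge0$. The triangle inequality gives $a\ge1\ge c$, and the parallelogram law gives $\|y\|^2=a^2+c^2-1$. If $a\ge2$, then $2a\ge3+a/2$, which suffices. If $a<2$, we use $1/t\ge(3-t^2)/2$ for $t>0$. The left side is then at least
$$3+\tfrac12(a-1)(3-a)+\tfrac12(1-c^2)\ge3+\tfrac12(a-c).\qquad∎$$

*Proof of Proposition 1.* For $g=g_\zeta$ we have $h(z)=\prod_k\big(1+\zeta_k\delta_k/(k-z)\big)$. Therefore
$$y_k=\zeta_k+O^*(\theta^2),\qquad h(k+\zeta_k\delta_k)=0,\qquad h(k-\zeta_k\delta_k)=2+O^*(\theta^2).$$
Also $h(\pm M)=1+O^*(\theta^5)$ and $h(\pm1/M)=1+d+O^*(\theta^5)$, where
$$d:=h(0)-1=\theta^2w^\top\zeta+O^*(\theta^4).$$
It follows that
$$J_+=M(2+d)+2N+O^*(\theta^2),\qquad J_-=M\Big(1+\frac1{1+d}\Big)+N+O^*(\theta^2).$$
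Thus $J=\tau+O^*(Md^2+\theta^2)$ and $J_+-J_-=O^*(1+M|d|)$. Since $\bar J^2=J^2+(J_+-J_-)^2$ and $J\ge M$,
$$\bar J\le J+\frac{(J_+-J_-)^2}{2J}\le\tau+O^*(Md^2+\theta^2).$$
The error is always $O^*(\theta)$, and it is $O^*(\theta^2)$ when $w^\top\zeta=0$. This proves item 1.

Now let $J(g)\le\tau+1/10$, and put $Y:=\max_k\|y_k\|$. From (8),
$$\begin{aligned}
h(k\pm\delta_k)&=h_\infty\mp y_k+O^*(\theta^2Y),\\
h(\pm M)&=h_\infty+O^*(\theta^5Y),\\
h(\pm1/M)&=h_\infty+\theta^2\textstyle\sum_kw_ky_k+O^*(\theta^5Y).
\end{aligned}\tag{10}$$
Let $a_1:=\|h(-M)\|$, $a_2:=\|h(-1/M)\|$ and $Q:=M\sum_{i=1}^2(a_i-1)^2/a_i$. Then (10) gives
$$J(g)\ge4M+Q+\sum_k\Big(\|h_\infty-y_k\|+\|h_\infty+y_k\|+\frac1{\|y_k\|}\Big)-O^*(\theta^2Y).\tag{11}$$
The sum is at least $2Y$, and the error is at most $Y$. Hence $Q+Y\le3N+1$. In particular $a_i=1+O^*(\theta^{3/2})$, and so $\|h_\infty\|=1+O^*(\theta^{3/2})$.

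Put $e:=h_\infty/\|h_\infty\|$, and choose $\zeta_k\in\{\pm1\}$ to minimize $d_k:=\|y_k-\zeta_ke\|$. Lemma 3 turns (11) into
$$J(g)-\tau\ge Q+\tfrac12\sum_kd_k-O^*(\theta^{3/2}).\tag{12}$$
Thus $d_k\le1/4$ for all $k$, and (9) follows from the first line of (10).

Suppose finally that $J(g)\le\tau+\theta/4$. Then (12) gives $d_k\le\theta$. Since $h_\infty$ is a positive multiple of $e$, the last two lines of (10) give $a_2-a_1=\theta^2w^\top\zeta+O^*(\theta^3)$. Therefore
$$Q\ge\frac{M(a_2-a_1)^2}{2\max(a_1,a_2)}\ge\frac\theta2(w^\top\zeta)^2-O^*(\theta^2).$$
By (12), the integer $w^\top\zeta$ must be zero. ∎

### 2.3 Realization by a spectrum

We freeze $\theta$. Each $y_k$ is a fixed nonzero rational multiple of $g(k)$. We can therefore write
$$J_+(g)=\sum_{x\in X_+}v_x\|g(x)\|,\qquad J_-(g)=\sum_{x\in X_-}\frac{v_x}{\|g(x)\|}.$$
The weights $v_x$ are positive rationals computable in polynomial time, and the nodes form the disjoint sets
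$$X_+:=\{M,1/M\}\cup\{k\pm\delta_k\mid 1\le k\le N\}\cup\{-1,\dots,-N-1\},$$
$$X_-:=\{-M,-1/M\}\cup\{1,\dots,N\}.$$
Let $X:=X_+\cup X_-$ and $K:=2N+2$. Then $|X_-|=K-N$ and $|X|=2K+1$. Put
$$p(z):=\prod_{x\in X}(z-x),\qquad \ell(z):=\prod_{x\in X_-}(z-x).$$

The second parameter is $\epsilon$. To each $x\in X$ we attach the nearby point $\tilde x:=x+\Delta_x$, where
$$\Delta_x:=\frac{2\epsilon\,|\ell(x)|}{v_x\,p'(x)^2}\quad(x\in X_+),\qquad\Delta_x:=\frac{2\epsilon^2}{v_x\,|p'(x)\ell'(x)|}\quad(x\in X_-).\tag{13}$$
Let $A$ have a simple eigenvalue $\frac12+\epsilon x$ and a double eigenvalue $\frac12+\epsilon\tilde x$ for every $x\in X$. Its size is $3|X|=12N+15$. We label the eigenvalues by the points $x$ and $\tilde x$, and we rescale energies and residues by
$$\hat E(B):=\epsilon^{3K+2}\sqrt{2E(B)},\qquad \hat R_y:=\epsilon^{3K+2}\,\|R_{1/2+\epsilon y}\|.$$
Every sum of two eigenvalues equals $1+O^*(\epsilon)$.

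**Proposition 2.** *For small $\epsilon$, the following hold.*

1. *For every $\zeta$ there is a split design $B_\zeta$ with $\hat E(B_\zeta)\le\bar J(g_\zeta)+O^*(\epsilon)$.*
2. *For every $B\in\mathbb R^{n\times2}$ with $\hat E(B)\le\tau+1$, there is a polynomial $g$ of degree at most $N$, with coefficients in $\mathbb R^{2\times2}$, such that $J(g)\le\hat E(B)+O^*(\epsilon)$.*

*In both items, the design and the polynomial ($g=g_\zeta$ in item 1) satisfy*
$$2\hat R_x=v_x\|g(x)\|+O^*(\epsilon)\qquad(x\in X_+).\tag{14}$$

*Proof of item 1.* Let $Z\subset X_+$ be the set of roots of $g_\zeta$. Put $X_1:=X_-\cup Z$ and $X_2:=X_+\setminus Z$. These are the root sets of $p_1:=\ell g_\zeta$ and $p_2:=p/p_1$, and they have $K$ and $K+1$ elements.

Assign to actuator $j$ the simple eigenvalues labelled by $X_j$ and one copy of every double eigenvalue. This gives a block $A_j$ with $3K+j$ distinct eigenvalues. Let $B_\zeta$ be an optimal split design for this division. Its function $F$ is diagonal, and the residues of its $j$-th entry are given by (6) for $A_j$.

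Multiply these residues by $\epsilon^{3K+2}$. For $x\notin X_j$, the one at $\tilde x$ becomes $O^*(\epsilon^{3-j})$. For $x\in X_j$, those at $x$ and at $\tilde x$ both have modulus
$$\frac{\epsilon^{3-j}}{\Delta_x\,|p'(x)p_j'(x)|}\,\big(1+O^*(\epsilon)\big).$$
We evaluate this using (13), up to an error $O^*(\epsilon)$.

- For $j=1$ and $x\in X_-$, we have $p_1'(x)=\ell'(x)g_\zeta(x)$, and the value is $v_x/(2|g_\zeta(x)|)$.
- For $j=1$ and $x\in Z$, the value is $0$.
- For $j=2$ and $x\in X_2$, we have $p_2'(x)=p'(x)/(\ell(x)g_\zeta(x))$, and the value is $v_x|g_\zeta(x)|/2$.

This proves (14). The moduli add up to $J_-(g_\zeta)+O^*(\epsilon)$ for $A_1$ and to $J_+(g_\zeta)+O^*(\epsilon)$ for $A_2$. The claim now follows from $E(B_\zeta)=\phi_1(A_1)+\phi_1(A_2)$ and (7). ∎

*Proof of item 2.* By Lemma 2,
$$\sum_{x\in X}(\hat R_x+\hat R_{\tilde x})\le\hat E(B)+O^*(\epsilon)=O^*(1).\tag{15}$$
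We construct $g$ from $F$, and then show that the left side is at least $J(g)-O^*(\epsilon)$.

*Removing the poles.* Let $\beta(s):=\prod_\lambda(s-\lambda)/(s+\lambda)$, where the product runs over the $4K+2$ distinct eigenvalues. Define
$$G(z):=\epsilon^{-K}\,(\beta F)\big(\tfrac12+\epsilon z\big).$$
The double eigenvalues cancel in $\beta^2\det F$. Lemma 1 therefore gives
$$\det G(z)=\frac{\epsilon\,p(z)}{\prod_{x\in X}\big(1+\epsilon(z+x)\big)}.\tag{16}$$
For $y\in\{x,\tilde x\}$, the residue of $F$ at $\frac12+\epsilon y$ is $\epsilon^KG(y)/\beta'(\frac12+\epsilon y)$, and
$$\big|\beta'(\tfrac12+\epsilon y)\big|=\epsilon^{4K+1}\Delta_x\,p'(x)^2\,\big(1+O^*(\epsilon)\big).$$
Substituting (13), we obtain
$$2\hat R_y=\big(1+O^*(\epsilon)\big)\,v_x\|G(y)\|\cdot
\begin{cases}1/|\ell(x)|,&x\in X_+,\\[2pt] |\ell'(x)|/(\epsilon|p'(x)|),&x\in X_-.\end{cases}\tag{17}$$
With (15), this shows that $G(x)=O^*(1)$ on $X_+$ and $G(x)=O^*(\epsilon)$ on $X_-$.

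*Extracting the polynomial.* The proper rational function $\beta F$ has no poles in the closed right half plane, and it is unitary on the imaginary axis. By the maximum principle, $\|\beta F\|\le\sqrt2$ in that half plane. By Cauchy's estimate, its $j$-th Taylor coefficient at $1/2$ has norm at most $2^j\sqrt2$. The $j$-th Taylor coefficient of $G$ at $0$ thus has norm at most $2^j\sqrt2\,\epsilon^{j-K}$.

Let $T$ be the Taylor polynomial of $G$ of degree $K$. Its coefficients are real matrices. Summing the tail shows that $G-T$ and its derivative are $O^*(\epsilon)$ on $[-2M,2M]$, an interval containing all the points $x$ and $\tilde x$. Hence $T=O^*(1)$ on $X$. Interpolation at $K+1$ of these nodes shows that the coefficients of $T$ are $O^*(1)$.

Divide $T$ by $\ell$, and call the quotient $g$. Its degree is at most $K-|X_-|=N$. The remainder interpolates the values of $T$ on $X_-$, which are $O^*(\epsilon)$, so its coefficients are $O^*(\epsilon)$. Thus, on $[-2M,2M]$,
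$$G=\ell g+O^*(\epsilon),\qquad G'=(\ell g)'+O^*(\epsilon),\qquad G'=O^*(1).\tag{18}$$

*The nodes in $X_+$.* By (18), both $G(x)$ and $G(\tilde x)$ equal $\ell(x)g(x)+O^*(\epsilon)$. Then (17) gives (14), and also
$$\hat R_x+\hat R_{\tilde x}=v_x\|g(x)\|+O^*(\epsilon).\tag{19}$$

*The nodes in $X_-$.* A $2\times2$ matrix has the same norm as its adjugate, so
$$|(\det G)'|=|\operatorname{tr}(\operatorname{adj}(G)\,G')|\le\|G\|\,\|G'\|.$$
We evaluate this at $x$, using (16), (18) and $G(x)=O^*(\epsilon)$. The result is
$$\epsilon^{-1}\|G(x)\|\;|\ell'(x)|\;\|g(x)\|\ge|p'(x)|-O^*(\epsilon).$$
In particular $1/\|g(x)\|=O^*(1)$, so dividing by $\|g(x)\|$ preserves the order of the error. Moreover, $G(\tilde x)=G(x)+O^*(\epsilon^2)$ because $\Delta_x=O^*(\epsilon^2)$. Hence (17) gives
$$\hat R_x+\hat R_{\tilde x}\ge\frac{v_x}{\|g(x)\|}-O^*(\epsilon).\tag{20}$$

Inserting (19) and (20) into (15) completes the proof. ∎

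### 2.4 Analysis and proofs of Theorems 1 and 2

We freeze $\epsilon$ so that the errors in Proposition 2 are at most $\min(\theta/20,1/100)$. It remains to increase the number of actuators and to separate the repeated eigenvalues. The first step is provided by the next lemma, which is proved in the Appendix.

**Lemma 4.** *Let $A$ be a rational diagonal matrix with eigenvalues in $[1/4,1]$ and total length polynomial in $L$. Suppose that $\phi_m(A)=O^*(1)$ and that some eigenvalue $\mu$ has multiplicity exactly $m$. For small $\eta$, let $D:=\operatorname{diag}(\mu,\mu+\eta)$. Then*
$$\phi_{m+1}(A\oplus D)=\phi_m(A)+\phi_1(D)+O^*(\eta^2).$$

**Lemma 5.** *Suppose that all $\lambda_i\ge1/4$ and that each is increased by at most $\kappa$. Then $\xi(B)$ changes by at most $8\kappa$ whenever $\|B\|=1$. Consequently $1/\phi_m(A)$ changes by at most $8\kappa$.*

*Proof.* By (4), the $ij$-th entry of $W(B)$ changes by at most $8\kappa\|b_i\|\|b_j\|$. The whole change thus has norm at most $8\kappa$. ∎

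*Proof of Theorem 1.* Let $A$ be the matrix of Subsection 2.3. It is computable from $w$ in polynomial time.

If the instance has a solution $\zeta$, the first items of Propositions 1 and 2 give $\hat E(B_\zeta)\le\tau+\theta/10$. Conversely, suppose that some $B$ has $\hat E(B)\le\tau+\theta/5$. Then Proposition 2 gives a $g$ with $J(g)\le\tau+\theta/4$, and Proposition 1 gives a solution.

Put $\gamma_0:=\frac12\epsilon^{-6K-4}(\tau+\theta/10)^2$. Since $\theta\tau\ge10$, we conclude that
$$\phi_2(A)\le\gamma_0\ \text{ if the instance has a solution},\qquad \phi_2(A)\ge\gamma_0+1\ \text{ otherwise}.$$
In both cases $\phi_2(A)=O^*(1)$, as any $B_\zeta$ shows.

Choose a double eigenvalue $\mu$ and apply Lemma 4 a total of $m-2$ times, with a new small parameter each time. Each step raises the multiplicity of $\mu$ by one, so the hypotheses persist. Let $\psi$ be the sum of the added terms $\phi_1(D)$. It is a rational number, computable from (7).

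Finally, let $n$ be the new dimension, and add $i\kappa/n$ to the $i$-th eigenvalue for a small $\kappa$. The resulting matrix $A'$ has distinct eigenvalues in $[1/4,1]$. By Lemmas 4 and 5,
$$|\phi_m(A')-\phi_2(A)-\psi|\le\tfrac14 .$$
Since $m$ is fixed, we have used a bounded number of parameters, and $A'$ is computable in polynomial time. With $\gamma:=\gamma_0+\psi+\frac14$, we have $\phi_m(A')\le\gamma$ if the instance has a solution, and $\phi_m(A')\ge\gamma+\frac12$ otherwise. This proves NP-hardness.

Because $\gamma=O^*(1)$, a relative accuracy $2^{-k}$ with $k$ polynomial in $L$ separates the two cases. A rational design of that accuracy also separates them. Indeed, for $B\neq 0$, the inequality $E(B)\le\gamma+\frac14$ is equivalent to $(\gamma+\frac14)W(B)\succeq\|B\|^2I$, which can be tested in polynomial time. ∎

*Proof of Theorem 2.* Take $w=(1,\dots,1,N-1)$. This instance has exactly two solutions. Let $A$ be the matrix of Subsection 2.3, and consider the compact set
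$$U:=\{B \mid \|B\|=1,\ \hat E(B)\le\tau+1/20\}.$$
It has the form $\{\xi\ge\xi_0\}$ for some $\xi_0>0$.

For $B\in U$, Propositions 2 and 1 give a polynomial $g$ and a sign vector $\zeta$ satisfying (9). At $x=k\pm\delta_k$ we have $v_x\|g(x)\|=\|h(x)\|$. So (14) gives
$$\hat R_{k+\zeta_k\delta_k}<\hat R_{k-\zeta_k\delta_k}\qquad\text{for all }k.$$
These inequalities determine $\zeta$ from $B$. The residue norms are continuous on $U$ and are the same for equivalent designs. Hence $U$ is a disjoint union of compact sets $U_\zeta$, each closed under equivalence.

By (14), the design $B_\zeta$, scaled to unit norm, lies in $U_\zeta$. It satisfies $\hat E(B_\zeta)\le\tau+3/100$, so $\max_{U_\zeta}\xi>\xi_0$. Any point of $U_\zeta$ with $\xi>\xi_0$ is interior to $U_\zeta$ in the sphere. A maximizer of $\xi$ on $U_\zeta$ is therefore a local maximum.

If $w^\top\zeta\ne0$, then $\hat E>\tau+\theta/5$ throughout $U_\zeta$, whereas the global minimum of $\hat E$ is at most $\tau+\theta/10$. This gives $2^N-2$ inequivalent local maxima that are not global.

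Now separate the eigenvalues. By Lemma 5, the new objective $\tilde\xi$ can be made as close to $\xi$ as we like, uniformly on the sphere. Its maximizer on each $U_\zeta$ then still satisfies $\xi>\xi_0$ and is interior. When $w^\top\zeta\neq0$, its value is still strictly below the global maximum. ∎

### 2.5 Sums of squares and proof of Theorem 3

We show that the feasible points of (5) describe exactly the residue norms that two actuators can produce. Given real polynomials $e_1,e_2,o_1,o_2$, put $f_j(s):=e_j(s^2)+s\,o_j(s^2)$ and
$$H(s):=\begin{bmatrix}f_1(s)&f_2(s)\\-f_2(-s)&f_1(-s)\end{bmatrix},\qquad S_0:=e_1^2+e_2^2,\qquad S_1:=o_1^2+o_2^2.\tag{21}$$
The matrices of this form are precisely the real polynomial matrices with $H(-s)^\top=\operatorname{adj}H(s)$. For real $s$,
$$\det H(s)=S_0(s^2)-s^2S_1(s^2),\qquad \|H(s)\|^2=2S_0(s^2)+2s^2S_1(s^2).$$
Suppose that $\det H(s)=\pi(s^2)$. Then $(S_0,S_1)$ is feasible in (5), and $\|H(\lambda_i)\|^2=4S_0(\lambda_i^2)$. The objective of (5) therefore equals
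$$\sum_i\frac1{2\lambda_i}\big\|\operatorname{Res}_{\lambda_i}(H/\chi)\big\|^2.\tag{22}$$

*Proof of Theorem 3, item 1.* Let $B$ have a nonsingular Gramian. Let $H$ be $\chi F$ with its second row multiplied by $(-1)^n$. By Lemma 1, $H(s)H(-s)^\top=\pi(s^2)I$ and $\det H(s)=\pi(s^2)$. Thus $H$ has the form (21). Using (22) and $W^{-1}=W(C)$, we get
$$\rho(A)\le\sum_i\frac{\|b_i\|^2\|c_i\|^2}{2\lambda_i}=\sum_i\|b_i\|^2\,(W^{-1})_{ii}\le E(B).$$

Conversely, let $(S_0,S_1)$ be feasible. A nonnegative polynomial on $\mathbb R$ is a sum of two squares, so we can form $H$ as in (21). The function $H/\chi$ is unitary on the imaginary axis. It is therefore proper, with an orthogonal value $\Theta$ at infinity. Each $H(\lambda_i)$ has rank one, since $\det H$ has a simple zero there. Hence
$$F(s):=\Theta^\top\frac{H(s)}{\chi(s)}=I+\sum_i\frac{c_ib_i^\top}{s-\lambda_i}$$
for nonzero vectors $b_i,c_i\in\mathbb R^2$, which we scale so that $\|c_i\|^2=2\lambda_i$. Let $B$ and $C$ have these vectors as rows.

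Taking the residue of $F(s)F(-s)^\top=I$ at $\lambda_i$ gives $F(-\lambda_i)b_i=0$. By (4), these equations say that $B=W(B)C$. The eigenvalues are distinct and no $b_i$ vanishes, so the system is controllable and $W(B)$ is nonsingular. By Lemma 1, $W(B)^{-1}=W(C)$, which has trace $n$. Thus $E(B)\le n\|B\|^2$. By (22), $\|B\|^2$ is the objective value of $(S_0,S_1)$. This proves $\phi_2(A)\le n\rho(A)$.

We turn to the computation of $\rho(A)$. For $y\le-1$, a feasible pair satisfies $0\le S_0+S_1\le S_0-yS_1=\pi$. So the feasible set is compact, with $\deg S_0\le n$ and $\deg S_1\le n-1$. Representing $S_0$ and $S_1$ by positive semidefinite Gram matrices in the monomial basis gives a semidefinite program (Nesterov, 2000).

The coefficients of $\pi$ alternate strictly in sign, starting with a positive constant term. Its even and odd parts therefore give a rational feasible point with positive definite diagonal Gram matrices. Integrating $S_0+S_1\le\pi$ over $[-2,-1]$ bounds all feasible Gram matrices by $2^{\operatorname{poly}}$, where $\operatorname{poly}$ is a polynomial in the length of $A$. Here we use that the moment matrix of this interval is rational, positive definite and of polynomial length.

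Within its affine hull, the feasible set thus lies between known balls of radii $2^{-\operatorname{poly}}$ and $2^{\operatorname{poly}}$. On such a set, the ellipsoid method minimizes a rational linear function to additive error $2^{-k}$ in time polynomial in $k$ and the input length (Grötschel et al., 1988). This also gives relative accuracy, since $n\rho(A)\ge\phi_2(A)\ge2\operatorname{tr}A$ by (2) and (4). ∎

*Proof of Theorem 3, item 2.* Put $z:=y-1$. For $\epsilon$ near zero, all six roots of $\pi$ lie in $0\le z\le7\epsilon$, and three of them lie in $0\le z\le5\epsilon^2$. Let $c:=7^3\cdot26^2$ and
$$S_1:=c\,\epsilon\,(z^2+\epsilon^4)^2,\qquad S_0:=\pi+yS_1 .$$
We check that $S_0\ge0$. For $0\le z\le7\epsilon$,
$$|\pi|\le(7\epsilon)^3(z+5\epsilon^2)^3\le7^3\epsilon\,(z+5\epsilon^2)^4\le S_1\le yS_1 .$$
For all other $y\ge0$, both terms of $S_0$ are nonnegative. For $y<0$ we have $z<-1$, so $\pi\ge z^6\ge4c\epsilon|z|^5\ge|y|S_1$ once $\epsilon\le1/(4c)$.

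Now $S_0(\lambda_i^2)=\lambda_i^2S_1(\lambda_i^2)$. At the first three eigenvalues this is $O(\epsilon^9)$, and $\chi'(\lambda_i)^2$ is of order $\epsilon^{14}$. At the last three it is $O(\epsilon^5)$, and $\chi'(\lambda_i)^2$ is of order $\epsilon^{10}$. By item 1, $\phi_2(A)\le6\rho(A)=O(\epsilon^{-5})$.

In a split design, either one block has at least four eigenvalues, or both have three. In the second case, one block contains two of the first three eigenvalues. In either case, some eigenvalue has a product of distances $O(\epsilon^3)$ to the others in its block. By (6) and (7), the energy is $\Omega(\epsilon^{-6})$. ∎

## 3. Summary

For positive definite systems with distinct eigenvalues, the single-actuator problem has a closed-form solution and no non-global local optima. With two actuators, the exact problem is NP-hard and can have exponentially many such optima. The hardness persists for every larger fixed number of actuators. For two actuators, a semidefinite program still gives the optimal energy within a factor $n$, while the best split design can lose an unbounded factor.

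Our hard instances have exponentially close eigenvalues, and the relative gap they produce is exponentially small. We have not determined whether $\phi_2$ can be approximated within a constant factor in polynomial time. We also leave open whether the semidefinite bound, whose proof uses the form of $2\times2$ all-pass functions, extends to three or more actuators.

## Appendix

This appendix proves Lemma 4. Write $\psi:=\phi_1(D)$. By (6) and (7), $1/\psi=O^*(\eta^2)$. Taking a direct sum of designs in (2) gives $\phi_{m+1}(A\oplus D)\le\phi_m(A)+\psi$.

For the reverse inequality, let $\hat B$ be optimal in (2) for $A\oplus D$, with Gramian $\hat W\succeq I$. The $m+1$ rows of $\hat B$ that belong to $\mu$ form an invertible square matrix, because the corresponding block of $\hat W$ is positive definite. After an orthogonal change of basis in this eigenspace, the row for the first entry of $D$ is parallel to the row for $\mu+\eta$. After a rotation of the inputs, we may thus assume that
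$$\hat B=\begin{bmatrix}B&d\\0&q\end{bmatrix},\qquad B\in\mathbb R^{n\times m},\quad d\in\mathbb R^n,\quad q\in\mathbb R^2 .$$

The last $2\times2$ block $W_0$ of $\hat W$ is the Gramian of $(D,q)$. Let $\omega\ge1$ be its smallest eigenvalue. Then $\|q\|^2\ge\omega\psi$, so
$$\|B\|^2+\|d\|^2+\omega\psi\le\|\hat B\|^2\le\phi_m(A)+\psi.\tag{23}$$
Hence $B$ and $d$ are $O^*(1)$, and $\omega-1=O^*(\eta^2)$.

We next show that $d_i=O^*(\eta)$ whenever $\lambda_i\ne\mu$. Let $x$ be a unit eigenvector of $W_0$ for $\omega$. The off-diagonal entry $q_1q_2/(2\mu+\eta)$ is nonzero, so $x_1x_2q_1q_2<0$. Put
$$f(s):=\frac{x_1q_1}{s+\mu}+\frac{x_2q_2}{s+\mu+\eta}.$$
The eigenvalue equations read $q_1f(\mu)=\omega x_1$ and $q_2f(\mu+\eta)=\omega x_2$. Thus $f$ changes sign at some $s_0\in(\mu,\mu+\eta)$, and for some constant $\alpha$,
$$f(s)=\frac{\alpha\,(s-s_0)}{(s+\mu)(s+\mu+\eta)}.$$
On the imaginary axis, $|f(s)|\le|\alpha|/|s+\mu|$. Parseval's identity gives
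$$1\le\omega=\int_0^\infty\big(x_1q_1e^{-\mu t}+x_2q_2e^{-(\mu+\eta)t}\big)^2dt\le\frac{\alpha^2}{2\mu}.$$
It follows that $1/|f(\lambda_i)|=O^*(1)$ for every eigenvalue $\lambda_i\ne\mu$ of $A$.

Apply the Cauchy–Schwarz inequality for the form $\hat W-I\succeq0$ to the $i$-th coordinate vector and the vector $(0,x)$. This gives
$$d_i^2f(\lambda_i)^2\le(\hat W_{ii}-1)(\omega-1)=O^*(\eta^2),$$
so $d_i=O^*(\eta)$ as claimed.

Finally, given $u\in\mathbb R^n$, put $u_0:=-q_1^{-1}\sum_{i:\lambda_i=\mu}u_id_i$. Test $\hat W\succeq I$ on the vector $(u,u_0,0)$. By the choice of $u_0$, the terms $e^{-\mu t}$ cancel in the last input, and
$$\|u\|^2\le u^\top W(B)u+\int_0^\infty\Big(\sum_{i:\lambda_i\ne\mu}u_id_ie^{-\lambda_it}\Big)^2dt\le u^\top W(B)u+O^*(\eta^2)\|u\|^2 .$$
Thus $W(B)\succeq(1-O^*(\eta^2))I$. By (2), $\|B\|^2\ge\phi_m(A)-O^*(\eta^2)$. The first inequality in (23) now gives $\|\hat B\|^2\ge\phi_m(A)+\psi-O^*(\eta^2)$. ∎

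## References

Baggio, G., Zampieri, S., and Scherer, C.W. (2019). Gramian optimization with input-power constraints. In *58th IEEE Conference on Decision and Control*.

Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38(4), 1227–1248.

Chen, X. and Belabbas, M.-A. (2016). Optimal actuator design for minimizing the worst-case control energy. arXiv:1610.08885.

Geshkovski, B. and Zuazua, E. (2021). Optimal actuator design via Brunovsky's normal form. arXiv:2108.05629.

Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39(6), 1115–1193.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Karp, R.M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum.

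Nesterov, Y. (2000). Squared functional systems and optimization problems. In *High Performance Optimization*, 405–440. Kluwer.

Olshevsky, A. (2014). Minimal controllability problems. *IEEE Transactions on Control of Network Systems*, 1(3), 249–258.

Olshevsky, A. (2015). Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.

Trélat, E. and Zuazua, E. (2026). Optimal actuator design across ranks and control horizons. arXiv:2609.37081.

Tzoumas, V., Rahimian, M.A., Pappas, G.J., and Jadbabaie, A. (2014). Minimal actuator placement with bounds on control effort. arXiv:1409.3289.
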